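# Multiset graph partitioning with vanishing multipliers: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic programming formulation of multiset graph partitioning with diagonal $\gamma I$, the size constraints admit zero multipliers at a partition exactly when no vertex gains more than $\gamma$ neighbors by changing sets. For a fixed prime power $k$, we determine up to a logarithmic factor how large $\gamma$ must be to guarantee such a partition into $k$ sets of nearly equal size. For $E$ edges and a size tolerance $b$ with $\sqrt E\le b\le E/c$, where $c$ depends on $k$, the answer is $(E/b)^{1/3}$. For $n$ vertices, large average degree $d\le n^{3/5}$ and tolerance $\varepsilon n$ with $0<\varepsilon<1/k$ fixed, it is $d^{1/3}$. The lower bounds hold for every fixed $k\ge2$, and they disprove the weak Bollobás–Scott bisection conjecture. For exactly equal sizes, our upper and lower bounds do not match.

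**Key words:** Graph partitioning, quadratic programming, Lagrange multipliers, bisections, discrepancy, Borsuk–Ulam theorem

**AMS(MOS) subject classifications:** 90C35, 90C20, 05C70, 55M20

## 1. Introduction

Let $A_0$ be the weight matrix of an undirected graph on the vertices $1,\dots,n$, where $n\ge2$. We assume that $A_0$ is symmetric, with zero diagonal and entries in $[-1,1]$. Put $E=\sum_{i<j}|a_{ij}|$, which for a simple graph is the number of edges. Hager and Krylyuk [4, 5] formulate the min-cut partition into $k$ sets of sizes $m_1,\dots,m_k$ as

$$
\text{maximize trace } X^\top(A_0+\gamma I)X\quad\text{subject to}\quad X\mathbf 1=\mathbf 1,\quad X^\top\mathbf 1=m,\quad X\ge0. \tag{1}
$$

This program has a 0/1 solution whenever $\gamma\ge1$. Replacing $A_0$ by $-A_0$ gives max-cut.

Let $X$ be the 0/1 matrix of a partition $\mathcal S_1,\dots,\mathcal S_k$, and let $d_a(i)=(A_0X)_{ia}$ be the weight joining vertex $i$ to $\mathcal S_a$. By [5, Thm. 2.5], $X$ satisfies the first-order conditions for (1) if and only if some $\mu\in\mathbf R^k$ satisfies

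$$
\mu_a-\mu_g\ge2\big(d_g(i)-d_a(i)-\gamma\big)\quad\text{for all } a\ne g,\ i\in\mathcal S_a. \tag{2}
$$

The multipliers $\mu$ are the prices that hold the sets at their sizes. We call a partition **$\gamma$-stable** if $\mu=0$ solves (2), that is, if $d_a(i)\ge d_g(i)-\gamma$ for all $g$ and all $i\in\mathcal S_a$. For any larger diagonal, such a partition is a strict local maximizer even when the size constraints are dropped. We call a partition **$b$-balanced** if every $|\mathcal S_a|$ differs from $n/k$ by less than $b+1$. Empty sets are allowed in both definitions.

We ask how large $\gamma$ must be for every graph to have a partition that is both stable and balanced. Bollobás and Scott [2] conjectured that every graph has a bisection in which each vertex has at most one more neighbor in its own set than in the other. Ji, Ma, Yan and Yu [6] found counterexamples, and conjectured that some constant can replace one [6, Conj. 1.3]. Ma and Wu [9] describe this weak form as widely open. The published upper bounds on $\gamma$ come from discrepancy theory and are square roots.

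In this paper, we show that when $k$ is a prime power and the sizes have some tolerance, the correct order is a cube root. Up to a logarithmic factor it is $(E/b)^{1/3}$, throughout the range $\sqrt E\le b\le E/c$. The upper bound allows signed weights. The lower bound uses simple graphs and holds for every $k\ge2$.

The exponent arises as follows. A point with about $\gamma^2$ fractional rows can be rounded while changing each $d_a(i)$ by about $\gamma$. We can therefore work with a family of nearly integral points that has about $\gamma^2$ parameters. Each parameter keeps an ascent method balanced long enough to gain $\gamma b$, while the total gain is $O(E)$. The graphs that match this bound contain about $\gamma^2$ cliques with about $\gamma b$ edges each.

In fair division, a $\gamma$-stable partition is, up to a change of one in $\gamma$, a partition that is envy-free up to $\gamma$ friends. For equal sizes, Li, Micha, Nikolov and Shah [8] obtain $\gamma=O(\sqrt{(n/k)\log k})$ using Spencer-type discrepancy bounds [13], and leave open whether a constant suffices. Shah and Viswanathan [12] obtain $O(\sqrt{(\Delta/k)\log k\Delta}+\log k\Delta)$ for maximum degree $\Delta$. Ma and Wu [9] give bisections in which each vertex has nearly a quarter of its neighbors in its own set, or in the other set. Recent work on the original conjecture includes [15, 16].

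Our existence proof adapts the Lusternik–Schnirelmann comparison of minimax levels [11] and the general position argument behind Morse index estimates [7]. Lemma 2.4 extends the rounding in [5, Algorithm 3], which is a form of pipage rounding [1], to continuous families. The Hadamard set system in Section 3 is the classical one from discrepancy theory [10].

## 2. Existence of stable partitions

Throughout, $k\ge2$ is fixed and logarithms are natural. Unless stated otherwise, $c$ and the constants in $O(\cdot)$ depend only on $k$. Let $\gamma_k(E,b)$ be the least $\gamma\ge0$ such that every simple graph with at most $E$ edges has a $b$-balanced, $\gamma$-stable partition into $k$ sets. Our main result is:

**Theorem 2.1.** *If $k$ is a prime power, there is a constant $c$ such that, whenever $E\geq 1$ and $\sqrt E\le b\le E/c$,*

$$
\frac1c\left(\frac Eb\right)^{1/3}\le\gamma_k(E,b)\le c\left(\frac Eb\log E\right)^{1/3}.
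$$

*The lower bound holds for every $k\ge2$.*

The upper bound is a case of the next theorem. The lower bound is proved in Section 3.

**Theorem 2.2.** *If $k$ is a prime power, there is a constant $c$ with the following property. Let $b\ge0$, $\gamma\ge c$ and $\lambda=\min\{\gamma,\log n\}$. If*

$$
\gamma^3(b+\gamma)>c\,\lambda\,\min\left\{E,\ \frac{n\sqrt{E\lambda}}{\gamma}\right\}, \tag{3}
$$

*then $A_0$ has a $b$-balanced, $\gamma$-stable partition into $k$ sets.*

Let $\mathcal Q$ be the set of nonnegative $n$ by $k$ matrices with row sums 1. We write "$\cdot$" for the entrywise inner product and $\|\cdot\|$ for the associated norm. Given $\theta>0$, set $A=A_0+\theta I$ and

$$
f(X)=\operatorname{trace}X^\top AX,\qquad \rho(X)=n-\|X\|^2=\sum_{i,a}x_{ia}(1-x_{ia}),\qquad \hat X=X-\tfrac1k\mathbf 1\mathbf 1^\top.
$$

Thus $\rho$ measures how fractional $X$ is. The rows of $\hat X$ lie in $W=\{w\in\mathbf R^k:\mathbf 1^\top w=0\}$, and on $\mathcal Q$ we have

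$$
f(X)=\text{constant}+\operatorname{trace}\hat X^\top A_0\hat X-\theta\rho(X). \tag{4}
$$

Write $k=q^j$ with $q$ prime, and index the columns by the group $G=(\mathbf Z_q)^j$, which permutes them by translation. A map is *equivariant* if it commutes with this action.

Let $Z_p$ be the set of nonnegative $p+1$ by $k$ matrices with total sum 1 and at most one nonzero entry in each row. This is the $(p+1)$-fold join of $G$. It is a $p$-dimensional, $(p-1)$-connected complex on which $G$ acts freely. We use the following form of Volovikov's theorem [14], which for $k=2$ is the Borsuk–Ulam theorem:

(V) *If $t(k-1)\le p$, then any $t$ continuous equivariant maps from $Z_p$ to $W$ have a common zero.*

We first describe an ascent step that depends continuously on its input. Let $\tau>0$, and let $[t]$ denote the point of $[0,1]$ nearest to $t$.

**Algorithm 1** (Given $X\in\mathcal Q$, compute $P(X)\in\mathcal Q$)

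0. Set $r_{ia}=\max_g(AX)_{ig}-(AX)_{ia}$.
1. Set $u_{ia}=x_{ia}\,[r_{ia}/\tau-1]$ and $\beta=\sum_{i,a}u_{ia}$.
2. Set $w_{ia}=(\tau/2-r_{ia})_+\big/\sum_g(\tau/2-r_{ig})_+$.
3. Set $D_{ia}=w_{ia}\sum_gu_{ig}-u_{ia}$.
4. Set $P(X)=X+\tau D/\max\{\tau,4\beta\}$.

**end Algorithm 1**

**Lemma 2.3.** *The map $P$ is Lipschitz and equivariant. If $Y=P(X)$, then each column of $Y-X$ has $\ell_1$ norm at most $\tau/4$, and $\rho(Y)\le\rho(X)+\tau/2$. Moreover, at least one of the following holds:*

*(a) $f(Y)\ge f(X)+\tau^2/8$;*

*(b) $y_{ia}=0$ whenever $r_{ia}\ge2\tau$.*

*Proof.* The denominator in step 2 is at least $\tau/2$, so $P$ is Lipschitz. It commutes with all column permutations.

The step moves a total mass $\omega=\min\{\beta,\tau/4\}$ within rows, from entries with $r_{ia}>\tau$ to entries with $r_{ia}<\tau/2$. Hence each column of $U=Y-X$ has $\ell_1$ norm at most $\omega$, and these norms sum to at most $2\omega$. Since $X\cdot U\ge-\omega$, we get $\rho(Y)\le\rho(X)+2\omega$.

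Also $AX\cdot U\ge\omega\tau/2$ and $\operatorname{trace}U^\top AU\ge-2\omega^2$, so
$$f(Y)-f(X)\ge\omega\tau-2\omega^2.$$
If $\beta\ge\tau/4$, this gives (a). Otherwise $Y=X+D$, and (b) holds. □

The next lemma rounds a whole family of points at once, using directions of positive curvature.

**Lemma 2.4.** *Let $R=2(p+k+4)$, and suppose that $\theta^2\ge2R$. For every Lipschitz equivariant $\phi:Z_p\to\mathcal Q$ there is a Lipschitz equivariant $\psi:Z_p\to\mathcal Q$ such that, for all $z$,*

$$
\rho(\psi(z))\le R,\qquad f(\psi(z))\ge f(\phi(z))-1,
$$

*and each column sum of $\psi(z)$ is within 1 of the corresponding column sum of $\phi(z)$.*

*Proof.* Put $s=R-2$. We may assume that the compact set $\mathcal Q_s=\{X\in\mathcal Q:\rho(X)\ge s\}$ is nonempty. For $X\in\mathcal Q$, define a self-adjoint operator on $n$ by $k$ matrices by

$$
(\Sigma_XV)_{ia}=x_{ia}\Big(v_{ia}-\sum_gx_{ig}v_{ig}\Big).
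$$

It has norm at most 1. Its range consists of the matrices with zero row sums whose support lies in that of $X$. If $\|V\|\le1/2$, then $X+\Sigma_XV\in\mathcal Q$. For $K\ge0$, let $M_X^K$ be the self-adjoint operator of the quadratic form

$$
V\mapsto\operatorname{trace}U^\top AU-K\Big(\|U^\top\mathbf 1\|^2+(X\cdot U)^2+(AX\cdot U)^2\Big),\qquad U=\Sigma_XV. \tag{5}
$$

*Positive directions.* A point $X\in\mathcal Q_s$ has at least $s$ fractional rows. Choose $s$ of them, and in each choose a unit vector of $W$ supported within the support of that row. On the resulting $s$-dimensional space, $\operatorname{trace}U^\top AU$ has matrix $\theta I+B$, where the entries of $B$ lie in $[-1,1]$. At most $s^2/\theta^2\le s/2$ eigenvalues of $B$ are $-\theta$ or less. Therefore $M_X^0$ has at least $s/2=p+k+3$ positive eigenvalues.

By compactness, there is an $\eta>0$ such that $p+k+3$ eigenvalues of $M_X^0$ are at least $2\eta$, for every $X\in\mathcal Q_s$. The penalty in (5) has rank at most $k+2$. By Weyl's inequality, $M_X^K$ has $p+1$ eigenvalues that are at least $2\eta$, whatever the value of $K$.

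Let $N_X$ be the positive part of $M_X^K-\eta I$. It is Lipschitz and equivariant in $X$. On $\mathcal Q_s$ it has $p+1$ eigenvalues that are at least $\eta$.

*A continuous choice.* Take independent standard Gaussian $n$ by $k$ matrices $\Gamma_0,\dots,\Gamma_p$, and define the equivariant map

$$
F(z)=N_{\phi(z)}\sum_{i,g}z_{ig}\,g\Gamma_i,
$$

where $g\Gamma_i$ is $\Gamma_i$ with its columns translated by $g$. We claim that almost surely $F$ has no zero on the compact set $Z'=\phi^{-1}(\mathcal Q_s)$.

For fixed $z$, the sum is an isotropic Gaussian whose entries have variance at least $1/(p+1)$. Hence $\Pr(\|F(z)\|\le t)=O(t^{p+1})$ uniformly on $Z'$, with a constant independent of $t$. The set $Z'$ has a $t$-net of size $O(t^{-p})$. On the event that the $\Gamma_i$ are bounded by a given number, $F$ has a bounded Lipschitz constant, so a zero of $F$ forces $\|F\|=O(t)$ at a point of the net. This has probability $O(t)$. Letting $t\to0$ proves the claim.

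*One sweep.* Fix such an $F$, and put $\chi(z)=[\rho(\phi(z))-s]$. Let $V(z)=\chi(z)F(z)/(2\|F(z)\|)$ on $Z'$, and let $V(z)=0$ elsewhere. Replace $\phi(z)$ by $\phi(z)+U$, where $U=\Sigma_{\phi(z)}V(z)$. The new map is again Lipschitz and equivariant, with values in $\mathcal Q$.

Since $V(z)$ lies in the range of $N_{\phi(z)}$, the form (5) is at least $\eta\chi^2/4$ at $V(z)$. Let $\alpha$ be the spectral norm of $A$, and put $\nu=\eta/(4\alpha)$ and $\delta=\sqrt{\alpha/K}$. It follows that $\operatorname{trace}U^\top AU\ge0$, that $\|U\|^2\ge\nu\chi^2$, and that each linear functional in the penalty has absolute value at most $\delta$. So the sweep lowers $f$ by at most $2\delta$, changes each column sum by at most $\delta$, and changes $\rho$ to at most $\rho+2\delta-\nu\chi^2$.

The number $\nu$ does not depend on $K$ or $\phi$. Let $J=\lceil2n/\nu\rceil$, choose $K$ so that $2\delta\le\min\{1/J,\nu/2\}$, and perform $J$ sweeps. Where $\rho\ge s+1$, a sweep lowers $\rho$ by at least $\nu/2$. Where $\rho<s+1$, it leaves $\rho\le s+2=R$. Thus $\rho\le R$ everywhere at the end, and the accumulated errors are at most 1. □

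**Lemma 2.5.** *Let $n\ge\max\{3,k\}$, $Y\in\mathcal Q$ and $\rho=\rho(Y)$. There is a 0/1 matrix $\Xi\in\mathcal Q$, supported within the support of $Y$, whose column sums differ from those of $Y$ by less than 1, and for which every entry of $A_0(\Xi-Y)$ has absolute value at most $\min\{2\rho,\,40\sqrt{\rho\log n}\}$.*

*Proof.* Dependent rounding [3] gives a random 0/1 matrix $\Xi$ with mean $Y$ in which every row and column sum is the floor or ceiling of its mean. Moreover, for any set of entries in one column, the probability that all equal 1 is at most the product of the individual probabilities, and likewise for 0.

The expected value of $\sum|\xi_{ia}-y_{ia}|$ is $2\rho$, so some outcome meets the first bound. It remains to meet the second when $\rho>\log n$.

Split $\sum_ja_{ij}(\xi_{ja}-y_{ja})$ into four sums, according to the sign of $a_{ij}$ and to whether $y_{ja}\le1/2$. Up to sign, each is the deviation from its mean of a sum $\sum|a_{ij}|\zeta_j$, where all $\zeta_j=\xi_{ja}$ or all $\zeta_j=1-\xi_{ja}$. The mean is at most $\sum_j\min\{y_{ja},1-y_{ja}\}\le2\rho$.

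The correlation inequalities bound the moment generating function of this sum by that of the corresponding independent sum. By Bernstein's inequality, a deviation of $t=10\sqrt{\rho\log n}\le10\rho$ has probability at most $2\exp(-t^2/(4\rho+t))\le2n^{-7}$. There are $4nk$ sums, so some outcome has no such deviation. □

*Proof of Theorem 2.2.* Put

$$
\tau=\frac\gamma{83},\quad\theta=\frac\tau4,\quad\Lambda=\min\{\tau,\log n\},\quad T=\left\lfloor\frac{\tau^2}{300k\Lambda}\right\rfloor,\quad p=3T(k-1),\quad\ell=1+\left\lfloor\frac b\tau\right\rfloor.
$$

Take $c$ large enough that $\tau\ge300k$. If $n\le\gamma$, every partition is $\gamma$-stable, so assume $n>\gamma$. Then $1\le\Lambda\le\tau$ and $T\ge1$, and

$$
T\ge\frac{\tau^2}{600k\Lambda},\qquad R\le9kT\le\frac{\tau^2}{32\Lambda}.
$$

In particular, Lemma 2.4 applies.

Let $X_0:Z_p\to\mathcal Q$ be obtained by applying Lemma 2.4 to the constant map $\frac1k\mathbf 1\mathbf 1^\top$. For $0\le t<T\ell$, let $Y_t=P\circ X_t$, and obtain $X_{t+1}$ by applying Lemma 2.4 to $Y_t$. From an orthonormal eigenbasis of $A_0$, select the $\min\{T,n\}$ vectors whose eigenvalues are largest in absolute value. By (V), there is a single $z\in Z_p$ at which

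* $\mathbf 1^\top\hat Y_t=0$ for $t=0,\ell,\dots,(T-1)\ell$, and
* $u^\top\hat X_0=u^\top\hat X_{T\ell}=0$ for every selected vector $u$.

We evaluate all maps at this $z$.

From $Y_t$ to $Y_{t+1}$, a column sum changes by at most $1+\tau/4\le\tau$. Hence every column sum of every $Y_t$ is within $(\ell-1)\tau\le b$ of $n/k$.

The squares of the eigenvalues of $A_0$ sum to at most $2E$, and the rows of $\hat X$ have norm at most 1. So at both $X_0$ and $X_{T\ell}$,

$$
|\operatorname{trace}\hat X^\top A_0\hat X|\le E':=\min\{2E,\ n\sqrt{2E/T}\}.
$$

Suppose that alternative (a) of Lemma 2.3 holds at every step. Each step then gains at least $\tau^2/8-1\ge\tau^2/9$, and (4) gives

$$
\frac{T\ell\tau^2}9\le2E'+\theta R\le2E'+\frac{T\tau^2}{18}.
$$

Since $\ell\tau\ge(b+\tau)/2$, we obtain $T\tau(b+\tau)\le72E'$. Because $T\ge\tau^2/(600k\lambda)$, this contradicts (3) when $c$ is large.

Thus (b) holds at some step $t$. There $\rho(Y_t)\le R+\tau/2\le\tau^2/\Lambda$. Lemma 2.5 rounds $Y_t$ to a $b$-balanced partition $\Xi$, and every entry of $A_0(\Xi-Y_t)$ has absolute value at most $40\tau$. Consequently, every entry of $A_0\Xi-AX_t$ has absolute value at most $40\tau+\tau/4+\theta=40.5\tau$.

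If $\xi_{ia}=1$, then the $(i,a)$ entry of $Y_t$ is positive. By (b), $(AX_t)_{ia}>(AX_t)_{ig}-2\tau$ for every $g$. Hence $d_a(i)\ge d_g(i)-83\tau$, and $\Xi$ is $\gamma$-stable. □

## 3. Graphs that force a large diagonal

In this section $k\ge2$ is arbitrary and all graphs are simple.

**Theorem 3.1.** *There is a constant $c$ such that the following hold for every integer $\gamma\ge1$.*

*(a) If $n\ge c\gamma^5$, there is an $n$-vertex graph with average degree at most $c\gamma^3$ in which every $\gamma$-stable partition has a set with at most $c\gamma^{5/2}n^{1/2}$ vertices.*

*(b) If $b\ge\gamma^3$ and $n\ge c(b+\gamma^{5/2}b^{1/2})$, there is an $n$-vertex graph with at most $c(\gamma^3b+\gamma n)$ edges that has no $b$-balanced, $\gamma$-stable partition.*

Two vertex sets are *joined* if all edges between them are present. Given a partition and a vertex set $B$, let $v(B)\in\mathbf Z^k$ have entries $|B\cap\mathcal S_a|$. The *spread* of a vector is the seminorm $\operatorname{sp}(w)=\max_aw_a-\min_aw_a$. We write $\operatorname{sp}(B)$ for $\operatorname{sp}(v(B))$, so that $\operatorname{sp}(B)\le|B|$.

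The following fact is immediate from the definition of a $\sigma$-stable partition.

(S) *Suppose that $B$ is nonempty and each $i\in B$ has neighborhood $B'\setminus\{i\}$, for a common set $B'$. If $\operatorname{sp}(B')>\sigma$, then $B$ misses every $\mathcal S_a$ for which $v(B')_a$ is minimal. In particular, $\operatorname{sp}(B)>|B|/k$.*

Let $L$ be even. A *chain* of length $L$ and width $y$ consists of disjoint cliques $K_j=T_j\cup Y_j$, $1\le j\le L$, with $|Y_j|=y$ and $|T_j|=4ky$. It has *inputs* $B_1,\dots,B_L$ and an *outlet* $Y_{L+1}$. These are vertex sets outside the cliques, and the outlet is disjoint from the inputs. We join $K_j$ to $B_j$ and $Y_j$ to $Y_{j+1}$. No other edges meet the cliques. We call $Y_L$ the *last set*, and put $Y_0=\emptyset$.

**Lemma 3.2.** *Consider a $\sigma$-stable partition of a graph containing a chain with $y\ge2kL\sigma$ and $|Y_{L+1}|\le y/(2k)$. Suppose that each input is either* quiet, *meaning $\operatorname{sp}(B_j)\le y/2$, or* loud, *meaning $\operatorname{sp}(B_j)\ge(4k+4)y$. If $\operatorname{sp}(Y_L)\le y/(2k)$, then all inputs are quiet, $\operatorname{sp}(K_j\cup B_j)\le\sigma$ for every $j$, and $\operatorname{sp}(Y_L)\le L\sigma$.*

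*Proof.* Put $H_j=v(K_j\cup B_j)$ and $v_j=v(Y_j)$. If $B_j$ is loud, then $\operatorname{sp}(H_j)\ge3y$. If $B_j$ is quiet and $\operatorname{sp}(H_j)>\sigma$, then (S) gives $\operatorname{sp}(T_j)>4y$, so $\operatorname{sp}(H_j)>4y-y-y/2$. Therefore

$$
\operatorname{sp}(H_j)\le5y/2\quad\Longrightarrow\quad B_j\text{ is quiet and }\operatorname{sp}(H_j)\le\sigma. \tag{6}
$$

We show by downward induction that $\operatorname{sp}(v_j)\le y/(2k)+(L+1-j)\sigma$. This holds for $j=L+1$ and $j=L$.

Suppose that it holds for $j$ and $j+1$, where $1\le j\le L$. Then $\operatorname{sp}(Y_j)\le y/k$, so (S) gives
$$\operatorname{sp}(H_j+v_{j-1}+v_{j+1})\le\sigma.$$
Thus $\operatorname{sp}(H_j)\le2y+\sigma\le5y/2$, and the conclusion of (6) holds for $j$. It follows that
$$\operatorname{sp}(v_{j-1}+v_{j+1})\le2\sigma,$$
which gives the bound for $j-1$.

Finally, apply the last inequality for $j=1,3,\dots,L-1$, starting from $v_0=0$. This gives $\operatorname{sp}(v_L)\le L\sigma$. □

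**Lemma 3.3.** *Let $\sigma\ge1$, $N\ge36k^2\sigma^2$ and $0\le\varphi\le N^2/(32k^3\sigma)$ be integers. There is a graph with $O(\sigma^2N^2)$ edges on a vertex set $C\cup F$, where $|F|=\varphi$ and $|C|=O(\sigma^2N)$ does not depend on $\varphi$, such that $F$ misses some $\mathcal S_a$ in every $\sigma$-stable partition.*

*Proof.* Choose a power of two $L$ with $3k\sigma\le L<6k\sigma$, and put $h=L^2\le N$. Let $\mathsf H$ be a Hadamard matrix of order $h$ whose first column consists of ones. The graph has four layers.

1. The base is an independent set $U=\{1,\dots,h\}$, with subsets $B_r=\{i:\mathsf H_{ri}=1\}$ for $1\le r\le h$.
2. There are $L$ lower chains, of length $L$ and width $y=8k(k+1)N$. Their $h$ inputs are the sets $B_r$. Let $K_r$ denote the clique joined to $B_r$.
3. There is one upper chain, of length $L$ and width $N$, with last set $Y^*$. Its $j$-th input is the last set of the $j$-th lower chain, and its $j$-th clique is the outlet of that lower chain.
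4. The outlet of the upper chain is a union of $\lfloor N/(2k^2\sigma)\rfloor$ disjoint sets $O_j$ of size $k\sigma$. Each $O_j$ is joined to its own set $F_j$ of at most $N/(4k)$ new vertices.

There are no other edges. Let $F$ be the union of the $F_j$, and let $C$ consist of all other vertices. The sets $F_j$ can hold at least $N^2/(32k^3\sigma)$ vertices in total, so we can arrange that $|F|=\varphi$. Since $h=O(\sigma^2)$ and $h\le N$, the counts of vertices and edges are as stated.

Fix a $\sigma$-stable partition. All the chains meet the conditions of Lemma 3.2 on width and outlet size. The inputs of the lower chains are quiet, since $|B_r|\le h\le y/2$. By that lemma, the last set of a lower chain has spread either at most $L\sigma\le N/2$ or greater than $y/(2k)=(4k+4)N$. So every input of the upper chain is quiet or loud.

We claim that $\operatorname{sp}(Y^*)>N/(2k)$. If not, Lemma 3.2 shows that the inputs of the upper chain are all quiet. Applying the lemma to each lower chain then gives $\operatorname{sp}(K_r\cup B_r)\le\sigma$ for every $r$.

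Let $s_r$ and $t_r$ be the orthogonal projections of $v(B_r)$ and $v(K_r\cup B_r)$ onto the vectors with zero sum. Then $\|t_r\|^2\le k\sigma^2$. By stability, each base vertex $i\in\mathcal S_a$ satisfies $d_a(i)-\frac1k\sum_gd_g(i)\ge-\sigma$. Summing over $U$ yields

$$
-\sigma h\le\sum_rs_r\cdot(t_r-s_r)\le\frac12\sum_r\big(\|t_r\|^2-\|s_r\|^2\big).
$$

Hence $\sum_r\|s_r\|^2\le(k\sigma^2+2\sigma)h\le2k\sigma^2h$.

On the other hand, the incidence matrix of the sets $B_r$ is $(\mathsf H+\mathbf 1\mathbf 1^\top)/2$, and every $w\in\mathbf R^h$ satisfies

$$
\|(\mathsf H+\mathbf 1\mathbf 1^\top)w\|^2=h\big(\|w\|^2+2w_1\mathbf 1^\top w+(\mathbf 1^\top w)^2\big)\ge h\sum_{i\ge2}w_i^2.
$$

Apply this to the $k$ columns of $\hat X$ restricted to $U$, where $X$ is the matrix of the partition. Each row of $\hat X$ has squared norm $1-1/k\ge1/2$, so $\sum_r\|s_r\|^2\ge h(h-1)/8$. Thus $h-1\le16k\sigma^2$, which contradicts $h\ge9k^2\sigma^2\ge18k\sigma^2$. The claim follows.

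Choose $a$ and $g$ at which $v(Y^*)$ is minimal and maximal, respectively. Every $i\in O_j$ has
$$d_g(i)-d_a(i)>\frac N{2k}-\frac N{4k}\ge\sigma,$$
so $O_j$ misses $\mathcal S_a$. Then $\operatorname{sp}(O_j)>\sigma$, and by (S) the set $F_j$ also misses $\mathcal S_a$. □

*Proof of Theorem 3.1.* For (a), apply Lemma 3.3 with $\sigma=\gamma$ and $N=\lceil(32k^3\gamma n)^{1/2}\rceil$. For large $c$, we have $N\ge36k^2\gamma^2$, and $|C|=O(\gamma^{5/2}n^{1/2})$ is at most $n$. Take $\varphi=n-|C|$. The graph has $O(\gamma^3n)$ edges, and the set missed by $F$ has at most $|C|$ vertices.

For (b), take $\sigma=2\gamma$, $\varphi=k(\lceil b\rceil+2\gamma+1)$, and the least $N$ allowed by Lemma 3.3. Since $b\ge\gamma^3$, we have $N=O(\sqrt{\gamma b})$. Add an independent set $Q$ of $k\gamma$ vertices, and an independent set $Q'$ that brings the number of vertices to $n$. Join $Q$ to $C\cup Q'$. The graph has $O(\gamma^3b+\gamma n)$ edges, and $n-|Q'|=O(b+\gamma^{5/2}b^{1/2})$.

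Consider a $\gamma$-stable partition. If $\operatorname{sp}(Q)>\gamma$, then $Q'$ misses some $\mathcal S_a$ by (S). For large $c$, this gives $|\mathcal S_a|\le n-|Q'|\le n/k-b-1$.

Otherwise $\operatorname{sp}(Q)\le\gamma=|Q|/k$. By (S), $\operatorname{sp}(C\cup Q')\le\gamma$, so the complement of $F$ has spread at most $2\gamma$. Also, deleting $Q$ and $Q'$ leaves a $2\gamma$-stable partition of the graph in Lemma 3.3. Thus $F$ misses some $\mathcal S_a$, and

$$
|\mathcal S_a|\le\frac{n-\varphi}k+2\gamma\le\frac nk-b-1.
$$

In either case the partition is not $b$-balanced. □

*Proof of Theorem 2.1.* For the upper bound, suppose first that $n\ge k(2E+1)$. Put all nonisolated vertices in one set and use the isolated vertices to equalize the sizes. This partition is 0-stable. Otherwise $\log n=O(\log E)$, and Theorem 2.2 applies with $\gamma$ a large multiple of $((E/b)\log E)^{1/3}$.

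For the lower bound, let $\gamma=\lfloor\delta(E/b)^{1/3}\rfloor$, where $\delta>0$ is small in terms of $k$. The bound $b\le E/c$ gives $\gamma\ge1$ when $c$ is large, and $b\ge\sqrt E$ gives $b\ge\gamma^3$. Apply Theorem 3.1(b) with the least admissible $n$. Then $\gamma n=O(\gamma^3b)$, so the graph has $O(\delta^3E)$ edges, which is at most $E$ for small $\delta$. Hence $\gamma_k(E,b)>\gamma$. □

**Corollary 3.4.** *Fix $k\ge2$ and $0<\varepsilon<1/k$. There is a constant $c=c(k,\varepsilon)$ such that the following hold.*

*(a) If $k$ is a prime power and $d\ge1$, every $n$-vertex graph with average degree at most $d$ has an $\varepsilon n$-balanced, $\gamma$-stable partition with $\gamma=c\min\{d^{1/2},(d\log n)^{1/3}\}$.*

*(b) If $c\le d\le n^{3/5}$, some $n$-vertex graph with average degree at most $d$ has no $\varepsilon n$-balanced, $(d^{1/3}/c)$-stable partition.*

*Proof.* For (a), use Theorem 2.2 with $b=\varepsilon n$ and $E\le dn/2$.

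For (b), use Theorem 3.1(a) with $\gamma=\lceil\delta d^{1/3}\rceil$, where $\delta$ is small in terms of $k$ and $\varepsilon$. Every $\gamma$-stable partition has a set of size $O(\delta^{5/2}n)$. This is at most $(1/k-\varepsilon)n-1$ once $\delta$ is small and $c$ is large. □

**Corollary 3.5.** *Fix $k\ge2$. For all large $n$, some $n$-vertex graph has no 0-balanced, $(n^{1/4}/c)$-stable partition. If $k$ is a prime power, every $A_0$ has a 0-balanced partition that is $O(n^{2/5}\log^{3/10}n)$-stable. In particular, Conjecture 1.3 of [6] is false, and no constant bounds the envy in [8].*

*Proof.* Use Theorem 3.1(b) with $b=\gamma^3$, and Theorem 2.2 with $b=0$ and $E\le n^2$.

For the conjecture, take $k=2$ and pass to the complement of the first graph. Suppose that the complement had a bisection in which each vertex has at most $\gamma-2$ more neighbors in its own set than in the other. That bisection would be $\gamma$-stable in the original graph, which is impossible. □

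Table 1 collects the bounds. They match in the first two rows, and we have not closed the gaps in the last two. We also do not know whether the logarithm in Theorem 2.1 is needed, or whether its upper bound holds when $k$ is not a prime power. The existence proof does not give a polynomial-time algorithm.

**Table 1.** Worst-case diagonal for a fixed prime power $k$, omitting constant and logarithmic factors

| Tolerance | Graphs | Lower bound | Upper bound |
|---|---|---|---|
| $\sqrt E\le b\le E/c$ | at most $E$ edges | $(E/b)^{1/3}$ | $(E/b)^{1/3}$ |
| $b=\varepsilon n$ | average degree at most $d$, $c\le d\le n^{3/5}$ | $d^{1/3}$ | $d^{1/3}$ |
| $b=\varepsilon n$ | $n$ vertices | $n^{1/5}$ | $n^{1/4}$ |
| $b=0$ | $n$ vertices | $n^{1/4}$ | $n^{2/5}$ |

## References

[1] Ageev AA, Sviridenko MI (2004) Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim., 8:307–328

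[2] Bollobás B, Scott AD (2002) Problems and results on judicious partitions, Random Structures Algorithms, 21:414–430

[3] Gandhi R, Khuller S, Parthasarathy S, Srinivasan A (2006) Dependent rounding and its applications to approximation algorithms, J. ACM, 53:324–360

[4] Hager WW, Krylyuk Y (1999) Graph partitioning and continuous quadratic programming, SIAM J. Discrete Math., 12:500–523

[5] Hager WW, Krylyuk Y (2002) Multiset graph partitioning, Math. Meth. Oper. Res., 55:1–10

[6] Ji Y, Ma J, Yan J, Yu X (2017) On problems about judicious bipartitions of graphs, arXiv:1701.07162

[7] Lazer AC, Solimini S (1988) Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, Nonlinear Anal., 12:761–775

[8] Li L, Micha E, Nikolov A, Shah N (2023) Partitioning friends fairly, Proc. 37th AAAI Conference on Artificial Intelligence

[9] Ma J, Wu H (2026) Bisections of graphs under degree constraints, Advances in Combinatorics, arXiv:2504.15096

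[10] Olson JE, Spencer JH (1978) Balancing families of sets, J. Combin. Theory Ser. A, 25:29–37

[11] Rabinowitz PH (1986) Minimax Methods in Critical Point Theory with Applications to Differential Equations, CBMS Regional Conference Series 65, American Mathematical Society, Providence

[12] Shah N, Viswanathan V (2026) Improved fair graph partitions, arXiv:2605.03238

[13] Spencer J (1985) Six standard deviations suffice, Trans. Amer. Math. Soc., 289:679–706

[14] Volovikov AYu (1996) On a topological generalization of the Tverberg theorem, Math. Notes, 59:324–326

[15] Bollobás–Scott bisections for maximum degree five (2026), arXiv:2612.19394

[16] Regular graphs without internal partitions or external bisections (2026), arXiv:2612.27709
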